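\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\Yb}{\overline{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}

\title{Maximin allocation of sample size for randomization-based testing in $2^K$ factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A-, D- and E-optimal allocations fix the size of each treatment group. Kiefer showed in 1958 that, for testing, such designs can be beaten by drawing the allocation itself at random. We determine the asymptotically best random allocation for a $2^K$ factorial experiment on a finite population of $N$ units, without a model for the outcomes. The null hypothesis is that all factorial effects, or all interactions above a given order, vanish. The alternative is that their Euclidean norm is at least $\rho$. The largest power that a non-sequential design and a level-$\alpha$ test can guarantee is
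\[
1-(1-\alpha)\exp\left\{-\frac{\rho^2}{\nu\,\log^2\min(2^K,N)}\right\}+o(1),
\]
where $\nu$ is the optimal value of the E-criterion. The formula allows unequal variances, blocks, cost constraints, and fewer units than treatment combinations. It is attained by drawing treatments at random and multiplying the E-optimal allocation of the $r$th by a factor roughly proportional to $(\log r)/r$. We show that this degree of imbalance is necessary. Every fixed allocation pays a factor of order at least $2^{K/2}$ where the maximin design pays at most $K^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A $2^K$ factorial experiment compares the $J=2^K$ combinations of $K$ two-level factors. In randomization-based inference the potential outcomes of the $N$ units are fixed numbers, and all probability comes from the assignment \citep{DPR2015}. \citet{RPLD2023} asked how the units should then be divided among the treatment combinations. They derived A-, D- and E-optimal allocations from the identifiable part of the covariance matrix of the usual estimator, and considered blocks and costs. Later work in the randomization-based framework includes the precision of fractional designs \citep{Chen2026} and minimax estimation with two arms \citep{SDT2026}.

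These criteria stand in for the ability of an experiment to answer a question. The classical argument for the E-criterion is that it maximizes the smallest power of a test against effects of a given Euclidean size \citep{Wald1943,Ehrenfeld1955}. \citet{Kiefer1958} discovered that this argument fails if the allocation may itself be random: near the null hypothesis, balanced designs are beaten by designs that concentrate on a few randomly chosen treatments. \citet{Farrell1968} studied the other extreme, very distant alternatives. More recent maximin power results optimize over fixed allocation proportions \citep{Wiens2019,SinghDavidov2020}. To our knowledge, neither the maximin random allocation nor its power has been found for many treatments at the effect sizes where power is nontrivial, even with normal outcomes of equal variance.

To see what is at stake, consider an audit experiment like that of \citet{Libgober2020}, in which lawyers receive emails that vary in the sender's attributes, and suppose that many attributes are varied. Do they affect the response at all? Do they interact? Effects of the same total size may be spread thinly over all combinations or concentrated in a small fraction of them. A few large groups detect the first pattern and many small groups detect the second. The experimenter does not know which pattern holds. We ask which design gives the best guarantee against all patterns at once.

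We answer this question, with the exact limiting power, as $K$ and $N$ grow. Let $\ell=\log\min(J,N)$, and let $\nu$, which is of order $1/N$, be the optimal value of the E-criterion of \citet{RPLD2023}. Against effects of total size at least $\rho$, the best guaranteed power is $1-(1-\alpha)\exp\{-\rho^2/(\nu\ell^2)\}+o(1)$. The E-optimal allocation is correct on average, but it has to be multiplied by a heavy-tailed random factor. With fixed group sizes, a small effect cannot be detected unless $\rho^2$ is at least of order $\nu\sqrt J$. Randomizing the allocation thus reduces the dependence of the sample size on $K$ from exponential to at most quadratic.

Several ingredients have precedents. Spreading effort over many scales is the work investment strategy of \citet{Levin1987}; see \citet{Goldreich2014}. It yields tests of equality of many distributions whose cost does not grow with their number \citep{LRR2013,DK2016}. Those results concern average $L^1$ distance and orders of magnitude. The rate $\sqrt J$ and the theory of sparse alternatives for fixed Gaussian designs are classical \citep{Baraud2002,IngsterSuslina2003,DonohoJin2004,ACP2011}, and our lower bounds use priors of the same kind. \citet{Castro2014} subsamples coordinates at a rate tuned to a known sparsity, and \citet{JHR2016} show that equal replication costs a logarithm in the search for a rare biased coin. These two papers, like \citet{Imbens2026} and \citet{SWJ2026}, mainly concern sequential sampling. Our designs are drawn completely before any outcome is seen. The new results are the exact maximin power over all such designs and tests, its expression through the E-criterion, and the shape of the optimal allocations.

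Section~\ref{sec:notation} sets up the testing problem. Section~\ref{sec:crd} gives the maximin power and design without blocks, and Section~\ref{sec:blocks} adds blocks and costs. Section~\ref{sec:audit} treats binary outcomes, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material.

\section{Testing factorial effects under the potential outcomes framework}\label{sec:notation}

Identify treatment combination $j\in\{1,\dots,J\}$ with its vector of levels $(z_{j1},\dots,z_{jK})\in\{0,1\}^K$. Unit $i$ has a potential outcome $Y_i(j)$ for each $j$, and there is no interference. Write $\Yb(j)$ and $S_j^2$ for the mean and the variance, with divisor $N-1$, of $Y_1(j),\dots,Y_N(j)$. For a set $F$ of factors, the contrast and the factorial effect are
\[
\lambda_F(j)=\prod_{k\in F}(2z_{jk}-1),\qquad \tau_F=2^{-(K-1)}\sum_{j=1}^J\lambda_F(j)\Yb(j).
\]
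The $\lambda_F$ are orthonormal for the norm $\|f\|^2=J^{-1}\sum_jf(j)^2$.

Fix an integer $q\ge0$. Let $\cG$ be the span of $\{\lambda_F:|F|\le q\}$ and let $d$ be its dimension. The total size $\Delta\ge 0$ of the effects of order above $q$ is given by
\[
\Delta^2=\sum_{|F|>q}\tau_F^2=4\dist^2(\Yb,\cG).
\]
We test $\Delta=0$ against $\Delta\ge\rho$. For $q=0$ this is Neyman's null hypothesis of no average effects. For $q=1$ it is the hypothesis of no average interactions.

The experimenter knows bounds $\sigma_j^2$ on the variances and a bound $B\in(0,\infty]$ on the range of the treatment means. Let $\cY$ be the set of all $N\times J$ tables of potential outcomes with
\[
S_j^2\le\sigma_j^2\ \text{ for every } j,\qquad \max_j\Yb(j)-\min_j\Yb(j)\le B.
\]
Higher moments and the correlations among potential outcomes are unrestricted.

A \emph{design} is any probability distribution over assignments in which each unit receives at most one treatment. It does not depend on outcomes. The number $N_j$ of units receiving $j$ may be random; if no $N_j$ is random, the design has a \emph{fixed allocation}. A \emph{test} $\phi\in[0,1]$ is a measurable function of the assignment, the observed outcomes, and any random numbers drawn by the experimenter. It has level $\alpha\in(0,1)$ if $E\phi\le\alpha$ for every table in $\cY$ with $\Delta=0$. The \emph{maximin power} is
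\[
\beta(\rho)=\sup_{\text{designs, level-}\alpha\text{ tests}}\ \ \inf_{Y\in\cY:\ \Delta\ge\rho}E\phi .
\]
Let $\beta_{\rm fix}(\rho)$ be the same quantity for designs with a fixed allocation. These include complete randomization, rerandomization, and any prespecified fractional factorial.

Put $R=\min(J,N)$ and $\ell=\log R$, with natural logarithms. We consider sequences of experiments in which $\alpha$, $q$, $B$ and the constant $A$ below stay fixed.

\begin{condition}[Growth]\label{cond:growth}
$R\to\infty$ and $\log d=o(\ell)$. If $B=\infty$, then $N\ge J\log^2J$.
\end{condition}

\begin{condition}[Comparable variance bounds]\label{cond:var}
$A^{-1}\le\sigma_j\le A$ for all $j$.
\end{condition}

\begin{remark}
For $q=0$ and $B<\infty$, the number of factors can grow arbitrarily fast. For $q\ge1$, the requirement on $d$ is $\log K=o(\log N)$. Some bound on the means is needed when $N$ is much smaller than $J$, because a single unobserved treatment could otherwise carry an effect of any size.
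\end{remark}

\section{Maximin designs for experiments without blocks}\label{sec:crd}

\subsection{Maximin power}

For a fixed allocation, the identifiable part of the covariance matrix of the estimated effects has eigenvalues $4S_j^2/(JN_j)$. With $\sigma_j$ in place of $S_j$, the E-optimal allocation of \citet[Theorem 1]{RPLD2023} and its largest eigenvalue are
\begin{equation}\label{eq:Eopt}
m_j^*=\frac{N\sigma_j^2}{\sum_k\sigma_k^2},\qquad \nu=\frac{4}{NJ}\sum_{j=1}^J\sigma_j^2 .
\end{equation}
The $m_j^*$ are real numbers and may be far smaller than one.

\begin{theorem}\label{thm:crd}
Assume Conditions~\ref{cond:growth} and~\ref{cond:var}.
\begin{itemize}
\item[(a)] If $\rho^2/(\nu\ell^2)\to\kappa\in[0,\infty)$, then
\[
\beta(\rho)\longrightarrow 1-(1-\alpha)e^{-\kappa}.
\]
The design and test in Figure~\ref{fig:design} attain this limit. Neither depends on $\rho$.
\item[(b)] If $\rho\to0$ and $\rho^2=o(\nu\sqrt J)$, then $\beta_{\rm fix}(\rho)\to\alpha$.
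\item[(c)] Let $\pi_j=N_j/N$, with ordered values $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$. If a sequence of designs and level-$\alpha$ tests attains the limit in (a) for some $\kappa>0$, then, with probability at least $1-\alpha-o(1)$,
\[
\sup_{0\le x\le1}\Big|\sum_{r\le R^x}\pi_{(r)}-x^2\Big|=o(1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) is the finite-population form of a classical Gaussian bound. It shows that, at effect sizes where the maximin design has power $0.99$, no fixed allocation guarantees limiting power above $\alpha$. Part (c) shows how far from balance one must go. When $N\ge J$, the $\sqrt J$ largest treatment groups must receive a quarter of all units. The exceptional probability $\alpha$ cannot be removed, since an experimenter may decide with that probability to reject without running the experiment.
\end{remark}

\begin{remark}
The factor $\ell^2$ has a simple explanation. Take $q=0$ and $\sigma_j=\sigma$. Draw treatments at random and give about $2N(\log r)/(r\ell^2)$ units to the $r$th. Summed over $r\le R$, this uses about $N$ units. Allowing for multiplicity, group $r$ reveals a deviation $\theta$ of its mean if $\theta^2$ exceeds $2\log r$ times the variance of its sample mean, that is, if $r\le N\theta^2/(\sigma^2\ell^2)$. This bound is linear in $\theta^2$. The expected number of revealing groups therefore depends only on the average of $\theta^2$, whatever the pattern of the effects, and it equals $\kappa$. The chance that there is no such group is at most $e^{-\kappa}$.
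\end{remark}

\subsection{Construction of the design and test}

The design has a main list of randomly drawn treatments and a short list of random cubes. The cubes use a vanishing fraction of the units. They detect departures from $\cG$ that are spread over many treatments, without the need to estimate the $d$ coefficients of the null model precisely.

To draw a \emph{cube}, choose a treatment $z$ uniformly. Independently, give each factor a uniform label from $\{0,1,\dots,q+1\}$. For $e\in\{0,1\}^{q+1}$, obtain the vertex $z^e$ from $z$ by switching every factor whose label $a$ satisfies $a\ge1$ and $e_a=1$. Each vertex is uniformly distributed. Define
\begin{gather*}
\eta=\Big\{\frac{\log(d\ell)}{\ell}\Big\}^{1/5},\qquad r_1=\big\lfloor\ell^{1/4}\min(J,N/\ell^2)\big\rfloor,\qquad r_2=\big\lceil R^{\eta^2}\big\rceil,\\
L_r=\log(r\ell^2),\qquad x_r=\frac{2L_r}{(1+\eta)\,r\ell^2}.
\end{gather*}
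Condition~\ref{cond:growth} gives $\eta\to0$. The procedure in Figure~\ref{fig:design} is well defined, and has level $\alpha$, for all sufficiently large $R$.

\begin{figure}[htbp]
\caption{A maximin design and test. The number of blocks is $H=1$ in this section.}\label{fig:design}
\centering
\fbox{\begin{minipage}{14.5cm}
\begin{enumerate}
\item For $r=1,\dots,r_1$, draw a treatment $Z_r$ uniformly. Create a group with treatment $Z_r$, rank $r$ and weight $x_r$.
\item For $r=1,\dots,r_2$, draw a cube. For each vertex, create a group with that treatment, rank $r$ and weight $x_r/\eta$. All draws are independent, and groups with the same treatment are kept separate.
\item A group with treatment $j$ and weight $x$ has size $\lceil\max(xJm_j^*,\ \ell^{3/2})\rceil$. If these sizes are not feasible, return to step 1.
\item Fill the groups by complete randomization. Remaining units are not used.
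\item For each group, of rank $r$ and weight $x$, compute the confidence set of Lemma~\ref{lem:ci} for its treatment mean, with $L=L_r$ and $V=\nu/(4x)$.
\item Call $g\in\cG$ \emph{compatible} if its range is at most $B$ and, for every group, its value at the group's treatment lies in the group's confidence set. Reject if no $g$ is compatible. Otherwise reject with probability $\alpha-\alpha_0$, where $\alpha_0=(2H+2)\sum_{\rm groups}e^{-L_r}$.
\end{enumerate}
\end{minipage}}
\end{figure}

\begin{remark}
Before the minimum size, rounding and redrawing in step 3, the main list gives treatment $j$ an expected $(1-o(1))m_j^*$ units. In this sense the design is E-optimal on average. If the final randomized rejection is omitted, the size tends to zero and the guaranteed power tends to at least $1-e^{-\kappa}$.
\end{remark}

\section{Maximin allocation with blocks and cost constraints}\label{sec:blocks}

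Now let the units lie in $H$ blocks of sizes $M_h$, and put $w_h=M_h/N$. In the definition of $\cY$, replace the variance bounds by within-block bounds $S_{h,j}^2\le\sigma_{h,j}^2$. Giving treatment $j$ to one unit costs $C_j$, and every assignment must cost at most $C$. Let $M_{h,j}$ be the number of units of block $h$ that receive $j$. The allocation is fixed if no $M_{h,j}$ is random.

\begin{condition}[Comparable blocks and costs]\label{cond:blk}
All $\sigma_{h,j}$ and $C_j$ lie in $[A^{-1},A]$, all $w_h\ge A^{-1}$, and $C\ge N/A$.
\end{condition}

Taking $C=AN$ removes the budget. Call a real array $m=(m_{h,j})\ge0$ \emph{feasible} if $\sum_jm_{h,j}\le M_h$ for all $h$ and $\sum_{h,j}C_jm_{h,j}\le C$. The optimal value of the blocked E-criterion of \citet{RPLD2023} under these constraints is
\begin{equation}\label{eq:Eblk}
\nu=\frac4J\min_{m\text{ feasible}}\max_jv_j(m),\qquad v_j(m)=\sum_{h=1}^H\frac{w_h^2\sigma_{h,j}^2}{m_{h,j}}.
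\end{equation}
Let $m^*$ be a minimizer; one exists by compactness.

To measure the resources spent on a treatment we need prices. Let $\mathcal P$ be the convex hull of the $H$ arrays $c_{h,j}=\one\{h=h'\}/M_{h'}$, $h'=1,\dots,H$, and the array $c_{h,j}=C_j/C$. Thus $m\ge 0$ is feasible exactly when $\sum_{h,j}c_{h,j}m_{h,j}\le1$ for all $c\in\mathcal P$. Below, $\lesssim$ and $\asymp$ hide constants that do not change along the sequence of experiments.

\begin{lemma}\label{lem:dual}
Assume Condition~\ref{cond:blk}. Put $\omega_j=\sum_hw_h\sigma_{h,j}\sqrt{c_{h,j}}$, and let $c\in\mathcal P$ maximize $\sum_j\omega_j^2$. Then
\[
\nu=\frac4J\sum_j\omega_j^2,\qquad \omega_j^2\asymp\nu\asymp\frac1N,\qquad m^*_{h,j}\lesssim\frac NJ .
\]
\end{lemma}

For this $c$, define the \emph{share} of treatment $j$ as $\pi_j=\sum_hc_{h,j}M_{h,j}$. The shares sum to at most one.

\begin{theorem}\label{thm:blk}
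Under Conditions~\ref{cond:growth} and~\ref{cond:blk}, all three parts of Theorem~\ref{thm:crd} hold with $\nu$ from \eqref{eq:Eblk} and these shares $\pi_j$. In Figure~\ref{fig:design}, a group takes $\lceil\max(xJm^*_{h,j},\ell^{3/2})\rceil$ units from block $h$, and blocks are randomized independently.
\end{theorem}

\begin{remark}
Variances, blocks and costs affect the limiting power only through $\nu$. The unidentifiable term of the covariance matrix, which \citet{RPLD2023} had to omit from their criterion, does not enter. By Lemma~\ref{lem:dual}, one block gives $\nu=(4/J)\max(\sum_j\sigma_j^2/N,\ \sum_jC_j\sigma_j^2/C)$. With blocks and no budget, $\nu$ is $4/(NJ)$ times the squared largest singular value of the matrix $(\sqrt{w_h}\,\sigma_{h,j})$. Theorem~\ref{thm:crd} is the case $H=1$, $C_j=1$, $C=N$.
\end{remark}

\section{Application to audit experiments}\label{sec:audit}

In an audit experiment the outcome is usually binary, and no variances need to be guessed. The lower bounds can also be realized with binary outcomes under Fisher's sharp null hypothesis, $Y_i(1)=\dots=Y_i(J)$ for every $i$.

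\begin{corollary}\label{cor:binary}
Let $\cY$ instead consist of all tables with entries in $[0,1]$, or all tables with entries in $\{0,1\}$. If $R\to\infty$ and $\log d=o(\ell)$, then Theorem~\ref{thm:crd} holds with $\nu=1/N$. Figure~\ref{fig:design} is applied with $B=1$ and $\sigma_j^2=N/\{4(N-1)\}$ in \eqref{eq:Eopt}. The conclusions are unchanged if level $\alpha$ is required only under the sharp null hypothesis.
\end{corollary}

Take $q=0$, a target power $1-\gamma\in(\alpha,1)$, and $\rho\to0$. If there are at least as many treatment combinations as units, the required sample size is
\[
N\sim4\log\Big(\frac{1-\alpha}{\gamma}\Big)\,\frac{\log^2(1/\rho)}{\rho^2},
\]
however many factors are varied. Testing one prespecified effect of size $\rho$ already takes order $\rho^{-2}$ units. Guarding against every configuration of all $2^K-1$ effects therefore costs a squared logarithm. With a fixed allocation it costs a factor of order at least $2^{K/2}$.

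The gain is relevant to experiments with many factors. The quantities $\log^2J$ and $\sqrt J$ are about $48$ and $32$ for $K=10$, $192$ and $1{,}024$ for $K=20$, and $432$ and $32{,}768$ for $K=30$. These numbers compare orders of magnitude and are not finite-sample power calculations. They give no reason to unbalance a $2^3$ experiment such as that of \citet{Libgober2020}.

\section{Discussion}\label{sec:discussion}

We have found the limiting maximin power for testing factorial effects when the allocation may be random, a design that attains it, and the imbalance that every such design must have. The E-criterion turns out to give the exact constant in the power. However, the E-optimal allocation must be used as the mean of a random allocation.

There are several limitations. The results are asymptotic, the errors in our proofs decay slowly, and the constants in Figure~\ref{fig:design} were chosen to simplify the argument. For unbounded outcomes the test needs valid variance bounds. For interaction hypotheses we do not cover $K$ growing like a power of $N$. Designs that react to observed outcomes are outside the scope of the lower bounds.

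Finally, the design is built for detection and is a poor choice for estimating every effect. The two goals can be combined. Multiplying all weights by a fixed $p\in(0,1)$ replaces $\kappa$ by $p\kappa$ in the power guarantee, by the same proof, and leaves a fraction $1-p-o_P(1)$ or more of the resources for a conventional allocation. Finding the best compromise for a given $K$ and $N$ would be useful.

\clearpage
\appendix
\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent We prove Theorem~\ref{thm:blk}, which contains Theorem~\ref{thm:crd}, and then Corollary~\ref{cor:binary}. Throughout, $R$ is sufficiently large, and $H\le A$ by Condition~\ref{cond:blk}. Put $D=d\ell$. The definition of $\eta$ gives
\begin{equation}\label{eq:eta}
D=R^{\eta^5}=R^{o(1)},\qquad \eta\ge\ell^{-1/5}\ge D^{-1}.
\end{equation}
In particular, $R^{\eta^4}$ exceeds every fixed power of $D$.

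We use two results of \citet{Hoeffding1963}. First, a convex function of the sum of a simple random sample has expectation no larger than under sampling with replacement. Second, the mean of a simple random sample of $m$ values from $[-1,1]$ exceeds its expectation by $t>0$ or more with probability at most $e^{-mt^2/2}$.

\section{Preliminary results}

\noindent\textbf{Proof of Lemma~\ref{lem:dual}.}
Let $v=J\nu/4$ and let $\mathcal M$ be the convex set $\{m>0:v_j(m)\le1\text{ for all }j\}$. By homogeneity,
\[
v=\min_{m\in\mathcal M}\max_{c\in\mathcal P}\sum_{h,j}c_{h,j}m_{h,j},
\]
and the minimum is attained at $vm^*$. The Cauchy--Schwarz inequality gives $\omega_j^2\le v_j(m)\sum_hc_{h,j}m_{h,j}$. Its equality case, with a limit if some $c_{h,j}=0$, shows that $\inf_{m\in\mathcal M}\sum c_{h,j}m_{h,j}=\sum_j\omega_j^2$. Since $\mathcal P$ is compact and convex, the minimax theorem yields $v=\max_c\sum_j\omega_j^2$.

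For a maximizing $c$, the array $vm^*$ attains the infimum. Every $\omega_j$ is positive, so equality in Cauchy--Schwarz gives
\[
\sqrt{c_{h,j}}\;v\,m^*_{h,j}=w_h\sigma_{h,j}\omega_j .
\]
Every $c\in\mathcal P$ satisfies $c_{h,j}\le A^2c_{h,j'}$ for all $j,j'$. Hence $\omega_j\asymp\omega_{j'}$ and $m^*_{h,j}\asymp m^*_{h,j'}$. It follows that $\omega_j^2\asymp\nu$ and $m^*_{h,j}\lesssim N/J$, and the latter implies $\nu\gtrsim1/N$. The feasible array $m_{h,j}=M_h/(A^2J)$ gives $\nu\lesssim1/N$. \qed

\medskip

The next lemma gives confidence sets of Gaussian width from variance bounds alone. Its use of a logarithmic influence function follows \citet{Catoni2012}. The particular function comes from an inequality of \citet{Delyon2009}, and it prevents skewness from changing the leading constant.

\begin{lemma}\label{lem:ci}
Suppose that treatment $j$ is given to independent simple random samples of $m_h\ge\ell^{3/2}$ units from the blocks, where $\sum_hw_h^2\sigma_{h,j}^2/m_h\le V$. Let $\log\ell\le L\le2\ell$ and $t=\sqrt{2LV}$. There is a set $\mathcal C$, computed from the observed outcomes, such that for every table in $\cY$, with probability at least $1-(2H+2)e^{-L}$,
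\begin{equation}\label{eq:ci}
\Yb(j)\in\mathcal C\subseteq\big[\Yb(j)-(1+U)t,\ \Yb(j)+(1+U)t\big].
\end{equation}
Here $U\ge0$ is a random variable with $EU\lesssim(\log\ell)^{-1/2}$.
\end{lemma}

\begin{proof}
Write $\sigma_h=\sigma_{h,j}$. Let $y_{hi}$ be the outcomes observed in block $h$, and let $a_h^*$ be the mean of all $Y_i(j)$ in that block. Then $\Yb(j)=\sum_hw_ha_h^*$.

We first locate the block means roughly. Let $\zeta=\ell^{-1/10}$ and $\chi(x)=\max\{-1,\min(x,1)\}$. Let $\hat a_h$ be the smallest root of the nonincreasing function $a\mapsto\sum_i\chi\{\zeta(y_{hi}-a)/\sigma_h\}$. Since $|\chi(x)-x|\le x^2/4$, at $a=a_h^*+\zeta\sigma_h$ each summand has expectation at most $-\zeta^2+\zeta^2(1+\zeta^2)/4\le-\zeta^2/2$. The other side is symmetric. Therefore
\begin{equation}\label{eq:rough}
P(|\hat a_h-a_h^*|>\zeta\sigma_h)\le2e^{-m_h\zeta^4/8}\le2e^{-L}.
\end{equation}

Now let $\psi(x)=\log(1+x+x^2/3)$. Differentiation shows that $\psi'(0)=1$, $|\psi'|\le2$, $|\psi''|\le3$, and
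\[
\psi'(x)-1+x/3=\frac{x^3}{9(1+x+x^2/3)}.
\]
Consequently $\psi(x)\ge x-x^2/6$ for all $x$. Put $\gamma=\sqrt{2L/V}$ and $\gamma_h=\gamma w_h/m_h$, so that $\gamma t=2L$ and $\sum_hm_h\gamma_h^2\sigma_h^2\le2L$. For $a\in\mathbb R^H$ and $s=\pm1$ define
\begin{gather*}
T_s(a)=\sum_h\sum_i\psi\{s\gamma_h(y_{hi}-a_h)\},\\
\mathcal C=\Big\{\sum_hw_ha_h:\ |a_h-\hat a_h|\le\zeta\sigma_h\text{ for all }h,\ \ \max_sT_s(a)\le5L/3\Big\}.
\end{gather*}
Comparison with sampling with replacement gives
\[
Ee^{T_s(a^*)}\le\prod_h(1+\gamma_h^2\sigma_h^2/3)^{m_h}\le e^{2L/3},
\]
so $P\{T_s(a^*)>5L/3\}\le e^{-L}$. Together with \eqref{eq:rough}, this shows that $a^*$ satisfies the constraints defining $\mathcal C$ with the stated probability.

On that event, any $a$ satisfying the constraints has $|a_h-a_h^*|\le2\zeta\sigma_h$. The inequality $|\psi(x+e)-\psi(x)-e|\le3|e|(|x|+|e|)$ then gives
\[
\frac{5L}3\ge T_s(a)\ge T_s(a^*)+s\gamma\sum_hw_h(a_h^*-a_h)-X,
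\]
where $X=6\zeta\sum_h\gamma_h^2\sigma_h\sum_i(|y_{hi}-a_h^*|+2\zeta\sigma_h)$ and $EX\le36\zeta L$. Also $ET_s(a^*)\ge-L/3$ and $\var T_s(a^*)\le8L$. Using both signs, we obtain
\[
\gamma\Big|\sum_hw_h(a_h-a_h^*)\Big|\le2L(1+U),\qquad U=\frac{X+\sum_s|T_s(a^*)-ET_s(a^*)|}{2L}.
\]
Finally, $EU\lesssim\zeta+L^{-1/2}\lesssim(\log\ell)^{-1/2}$.
\end{proof}

For a cube and a function $f$ on the treatments, let $\nabla f=\sum_e(-1)^{e_1+\dots+e_{q+1}}f(z^e)$. Random subcubes of this kind are used in property testing \citep{DinurGolubev2019,BSS2020}. We need only the following mean square bound.

\begin{lemma}\label{lem:cube}
If $g\in\cG$, then $\nabla g=0$. For every $f$, a random cube satisfies
\[
E(\nabla f)^2\ge\{4/(q+2)\}^{q+1}\dist^2(f,\cG).
\]
\end{lemma}

\begin{proof}
We have $\nabla\lambda_F=2^{q+1}\lambda_F(z)$ if each of the labels $1,\dots,q+1$ occurs an odd number of times in $F$, and $\nabla\lambda_F=0$ otherwise. The first case is impossible when $|F|\le q$. When $|F|>q$, condition on the labels of all but $q+1$ members of $F$. All parities become odd if the $a$th remaining member receives label $a$ or label $0$, as needed. So the first case has probability at least $(q+2)^{-(q+1)}$. Expand $f$ in the $\lambda_F$ and use their orthonormality in $z$.
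\end{proof}

\section{Proof that the design attains the limit in part (a)}

Let $b=(1+\eta)\nu\ell^2/4$. Then $b\asymp\ell^2/N$ and $\rho^2/(4b)\to\kappa$. A group of weight $x$ has
\[
\sum_h\frac{w_h^2\sigma_{h,j}^2}{m_h}\le\frac{v_j(m^*)}{xJ}\le\frac{\nu}{4x},
\]
so Lemma~\ref{lem:ci} applies conditionally on the draws in steps 1 and 2. At rank $r$ it gives $t=\sqrt{rb}$ on the main list and $t=\sqrt{\eta rb}$ in a cube. All bounds below are uniform over $\cY$.

\medskip\noindent\textbf{Step 1: feasibility and level.}
Since $\sum_{r\le r_1}2L_r/r\le\ell^2+O(\ell\log\ell)$, the main list has total weight at most $1-\eta/2$. The cubes have total weight $O\{\eta^{-1}(\eta^2\ell)^2/\ell^2\}=O(\eta^3)$.

Let $c'$ be one of the $H+1$ arrays generating $\mathcal P$, and put $k_j=J\sum_hc'_{h,j}m^*_{h,j}$. These numbers have average at most one and are bounded, by Lemma~\ref{lem:dual}. There are $O(N\ell^{-7/4})$ groups. Hence the fraction of the corresponding resource that is used is at most
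\[
\sum_{r\le r_1}x_rk_{Z_r}+O(\eta^3)+O(\ell^{-1/4}).
\]
The sum has mean at most $1-\eta/2$ and variance $O(\sum_rx_r^2)=o(\eta^2)$. The other terms are $o(\eta)$. Thus the first draw is feasible with probability $1-o(1)$. In computing probabilities of events determined by the draws, we may therefore ignore redrawing at a cost of $o(1)$.

Conditionally on the draws, \eqref{eq:ci} holds for all groups with probability at least $1-\alpha_0$, and $\alpha_0=O(1/\ell)$. Under the null hypothesis, $g=\Yb$ is then compatible. So the test has level $\alpha$. It remains to show that, when $\Delta\ge\rho$, a compatible $g$ exists with probability at most $e^{-\kappa}+o(1)$.

\medskip\noindent\textbf{Step 2: all compatible functions are close to one function.}
Let $r_0=\lceil D^2\rceil$, and let $\|\cdot\|_0$ be the root mean square over $Z_1,\dots,Z_{r_0}$. The empirical Gram matrix of $\{\lambda_F:|F|\le q\}$ at these points has expected squared Frobenius distance at most $d^2/r_0\le\ell^{-2}$ from the identity. So, with probability $1-o(1)$, we have $\|g\|^2\le2\|g\|_0^2$ for all $g\in\cG$.

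Let $\tilde g\in\cG$ minimize $\|\Yb-g\|_0$, and put $\theta=\Yb-\tilde g$. For a given table, $\theta$ depends only on $Z_1,\dots,Z_{r_0}$, and $\dist(\theta,\cG)\ge\rho/2$.

By Markov's inequality, $\sum_{r\le r_0}(1+U_r)\sqrt{rb}\le D^4\sqrt b$ with probability $1-o(1)$, where $U_r$ belongs to the $r$th main group. On these events, every compatible $g$ satisfies $\|g-\tilde g\|_0\le\|g-\Yb\|_0\le D^4\sqrt b$. Hence
\begin{equation}\label{eq:close}
\max_j|g(j)-\tilde g(j)|\le\sqrt d\,\|g-\tilde g\|\le D^5\sqrt b=o(1).
\end{equation}
Moreover, $\Yb-g$ has range at most $2B$ and is $o(1)$ at $Z_1$. So the existence of a compatible $g$ also implies
\begin{equation}\label{eq:bounded}
\max_j|\theta(j)|\le2B+1.
\end{equation}

\medskip\noindent\textbf{Step 3: one witness suffices.}
Fix $\epsilon\in(0,1)$. Call main group $r$ a \emph{witness} if $r>D^{11}$ and $|\theta(Z_r)|\ge(1+\epsilon)\sqrt{rb}$. Call cube $r$ a witness if $|\nabla\theta|\ge2^{q+2}\sqrt{\eta rb}$.

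Witnesses are determined by the draws, before units are assigned. Condition on the draws and, if there is a witness, select the first. With probability $1-o(1)$, each of its at most $2^{q+1}$ groups has $U\le\epsilon/2$. A compatible $g$ would then give, by \eqref{eq:ci}, \eqref{eq:close} and Lemma~\ref{lem:cube},
\[
|\theta(Z_r)|\le(1+\epsilon/2+D^{-1/2})\sqrt{rb}
\qquad\text{or}\qquad
|\nabla\theta|=|\nabla(\Yb-g)|\le\tfrac32\,2^{q+1}\sqrt{\eta rb},
\]
according to the type of the witness. Either inequality is a contradiction.

Given $Z_1,\dots,Z_{r_0}$, let $W_1$ and $W_2$ be the expected numbers of witnesses of the two types under independent draws. The conditional probability of no witness is at most $e^{-W_1-W_2}$. Thus
\begin{equation}\label{eq:accept}
P(\text{some $g$ is compatible})\le E\big[e^{-W_1-W_2}\one\{\text{\eqref{eq:bounded} holds}\}\big]+o(1).
\end{equation}
Counting the ranks at which a treatment or a cube would be a witness gives
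\begin{align}
W_1&\ge\frac1J\sum_j\Big[\min\Big\{\frac{\theta(j)^2}{(1+\epsilon)^2b},\ r_1\Big\}-D^{11}-1\Big]_+,\label{eq:W1}\\
W_2&\ge E\min\Big\{\frac{(\nabla\theta)^2}{4^{q+2}\eta b},\ r_2\Big\}-1,\label{eq:W2}
\end{align}
where the last expectation is over one cube.

\medskip\noindent\textbf{Step 4: there are enough witnesses.}
We claim that every deterministic sequence of functions $\theta$ satisfying \eqref{eq:bounded} and $\dist(\theta,\cG)\ge\rho/2$ has
\begin{equation}\label{eq:claim}
\liminf(W_1+W_2)\ge\kappa/(1+\epsilon)^2.
\end{equation}
It suffices to consider a subsequence on which $W_1$ and $W_2$ are bounded.

First, the cap $r_1$ in \eqref{eq:W1} is eventually never reached. If $J\le N/\ell^2$, reaching it at one $j$ would give $W_1\gtrsim r_1/J\to\infty$. If $J>N/\ell^2$, then $B<\infty$ and $r_1b\asymp\ell^{1/4}$, so \eqref{eq:bounded} excludes it. With $s_k=D^{12+k}b$, inequality \eqref{eq:W1} now gives
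\begin{equation}\label{eq:tail}
\big\|\theta\,\one\{\theta^2>s_0\}\big\|^2\le(1+o(1))(1+\epsilon)^2\,bW_1=O(b).
\end{equation}

By \eqref{eq:tail}, there is an integer $0\le k\le1/\eta$ for which $\theta_{\rm mid}=\theta\one\{s_k<\theta^2\le s_{k+1}\}$ has $\|\theta_{\rm mid}\|^2=O(\eta b)$. Put $\theta_{\rm lo}=\theta\one\{\theta^2\le s_k\}$ and $a=2^{q+1}\sqrt{s_k}$. Let $\mathcal E$ be the event that $\theta^2>s_{k+1}$ at some vertex of a random cube. Then $P(\mathcal E)=O(b/s_{k+1})$, again by \eqref{eq:tail}. Since $|\nabla\theta_{\rm lo}|\le a$, every cube satisfies
\[
|\nabla\theta_{\rm lo}|\le\min(|\nabla\theta|,a)+|\nabla\theta_{\rm mid}|+a\one_{\mathcal E}.
\]
By \eqref{eq:eta}, $r_2\ge D^{1/\eta^3}$, so $a^2\le4^{q+2}\eta br_2$. Hence \eqref{eq:W2} shows that the first term on the right has second moment $O(\eta b)$. The second term has second moment $O(\eta b)$, and the third $O(b/D)$. Lemma~\ref{lem:cube} gives $\dist^2(\theta_{\rm lo},\cG)=o(b)$. Therefore
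\[
\rho/2\le\dist(\theta,\cG)\le o(\sqrt b)+\big\|\theta\,\one\{\theta^2>s_0\}\big\|.
\]
Combining this with \eqref{eq:tail} and $\rho^2/(4b)\to\kappa$ proves \eqref{eq:claim}.

Because \eqref{eq:claim} holds for every sequence, it holds uniformly over the admissible $\theta$. Insert it in \eqref{eq:accept} and let $\epsilon\downarrow0$. The test fails to reject with probability at most $(1-\alpha)e^{-\kappa}+o(1)$. \qed

\section{Proofs of the bounds for arbitrary designs}

\noindent\textbf{A family of random tables.}
Take $c$ and $\omega_j$ from Lemma~\ref{lem:dual}. Let $\xi_{ij}$ be independent standard normal variables, with block means $\bar\xi_{h,j}$. Given $\delta>0$ and $e_j\in\{-1,0,1\}$, set, for unit $i$ in block $h$,
\begin{equation}\label{eq:prior}
Y_i(j)=\sigma_{h,j}\Big\{e_j\delta\sqrt{c_{h,j}}+\frac{\xi_{ij}-\bar\xi_{h,j}}{\sqrt{1+\eta}}\Big\}.
\end{equation}
Then $\Yb(j)=e_j\delta\omega_j$ exactly.

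If a pair $(h,j)$ violates its variance bound, delete its noise term. This has probability $\exp\{-\Omega(\eta^2N)\}$ for each pair, and at most $N$ pairs are observed. So the deletion changes the law of the data by $o(1)$ in total variation, and we compute with \eqref{eq:prior}. Write $E_0$ for expectation when all $e_j=0$. Every level-$\alpha$ test has $E_0\phi\le\alpha+o(1)$.

Let $\cD$ denote the assignment together with the experimenter's random numbers. It is independent of the table. Given $\cD$ and the $e_j$, the data from different treatments are independent. For $m<M$, the matrix $\Sigma=\mathbf I_m-\one\one^{\rm T}/M$ satisfies $\one^{\rm T}\Sigma^{-1}\one=m/(1-m/M)$. Hence, if
\begin{equation}\label{eq:small}
M_{h,j}\le\eta M_h\quad\text{for all }h,
\end{equation}
the likelihood ratio $\mathcal L_j$ of $e_j=1$ against $e_j=0$ is that of a Gaussian shift, and
\begin{equation}\label{eq:moment}
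E_0(\mathcal L_j^p\mid\cD)\le e^{p(p-1)I_j/2}\quad(1\le p\le2),\qquad I_j:=\frac{1+\eta}{1-\eta}\,\delta^2\pi_j .
\end{equation}

\medskip\noindent\textbf{Part (a): no design has larger power.}
Since $\beta(\rho)$ is nondecreasing, we may assume $\kappa>0$. For $u\in[\eta\ell,(1-\eta)\ell]$, let the $e_j$ be independent Bernoulli$(e^{-u})$ variables and put
\[
\delta^2=(1+\eta)e^u\rho^2/\nu .
\]
Write $E_u$ for the resulting expectation. The error terms below are uniform in $u$ and $\cD$.

\emph{The tables belong to the alternative.} By Lemma~\ref{lem:dual}, $4\|\Yb\|^2$ has mean $(1+\eta)\rho^2$, and its squared coefficient of variation is $O(e^u/J)=O(R^{-\eta})=o(\eta^2)$. With probability $1-o(1)$, at most $2Je^{-u}$ of the $e_j$ are nonzero. By Cauchy--Schwarz, the projection of $\Yb$ on $\cG$ then has squared norm at most $2de^{-u}\|\Yb\|^2=o(\eta)\|\Yb\|^2$. Also $\max_j\Yb(j)^2\lesssim e^u\rho^2\lesssim\ell^2R^{-\eta}\to0$. So, with probability $1-o(1)$, the table lies in $\cY$ and has $\Delta\ge\rho$.

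\emph{Lightly sampled treatments give no information.} Put
\[
\kappa'=\frac{(1+\eta)^2}{1-\eta}\,\frac{\rho^2}{\nu\ell^2},\qquad
\bar\pi(u)=\frac{2(1-\eta)ue^{-u}}{\kappa'\ell^2},\qquad
\Lambda(u)=e^{-u}\,\#\{j:\pi_j>\bar\pi(u)\}.
\]
Then $\kappa'\to\kappa$ and $I_j=\kappa'\ell^2e^u\pi_j$. Condition on $\cD$. Call $j$ \emph{light} if $\pi_j\le\bar\pi(u)$ and \eqref{eq:small} holds, and \emph{heavy} otherwise. Light treatments have $I_j\le2(1-\eta)u$.

At most $H/\eta$ treatments violate \eqref{eq:small}, and $\Lambda(u)\le e^{-u}/\bar\pi(u)\lesssim\ell^2$. So the probability that $e_j=0$ for all heavy $j$ is at least
\[
(1-e^{-u})^{e^u\Lambda(u)+H/\eta}=e^{-\Lambda(u)}-o(1).
\]
Given this event, the data have likelihood ratio $\prod_{j\text{ light}}(1+X_j)$ against the null law, where $X_j=e^{-u}(\mathcal L_j-1)$. Squared Hellinger distance is subadditive over independent components. Also $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)\le|x|^p$ for $x\ge-1$ and $1\le p\le2$. We apply this with two values of $p$.

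For light treatments with $I_j\le1$, take $p=2$. By \eqref{eq:moment}, their total contribution is at most
\[
2e^{-2u}\sum_jI_j\le2\kappa'\ell^2e^{-u}=o(1).
\]
For the other light treatments, take $p=1+\eta$ and use $|\mathcal L_j-1|^p\le\mathcal L_j^p+1$. Each contributes at most
\[
2\exp\{-(1+\eta)u+\eta(1+\eta)(1-\eta)u\}=2e^{-u-\eta^3u}.
\]
There are at most $\sum_jI_j\le\kappa'\ell^2e^u$ of them. Their total is at most $2\kappa'\ell^2R^{-\eta^4}$, which is $o(1)$ by \eqref{eq:eta}. The conditional law of the data is therefore within $o(1)$ of the null law in total variation. With $a(\cD)=E_0(1-\phi\mid\cD)$, we obtain
\begin{equation}\label{eq:typeII}
E_u(1-\phi\mid\cD)\ge a(\cD)\,e^{-\Lambda(u)}-o(1).
\end{equation}

\emph{No allocation is heavy at all scales.} Let $\Pi$ be the probability distribution on $[\eta\ell,(1-\eta)\ell]$ with density $2u/\{(1-2\eta)\ell^2\}$. Since
\[
-\bar\pi'(u)=\frac{2(1-\eta)(u-1)e^{-u}}{\kappa'\ell^2},
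\]
we have $e^{-u}\Pi(du)=(\kappa+o(1))\{-\bar\pi'(u)\}\,du$. Let $Q(t)=\sum_j(\pi_j-t)_+$. For $t\ge0$ it takes values in $[0,1]$, and $-Q'(t)=\#\{j:\pi_j>t\}$ almost everywhere. For $u_1<u_2$ in the support of $\Pi$, a change of variables gives
\begin{equation}\label{eq:budget}
\int_{u_1}^{u_2}\Lambda\,d\Pi=(\kappa+o(1))\big\{Q(\bar\pi(u_2))-Q(\bar\pi(u_1))\big\}.
\end{equation}
In particular, $\int\Lambda\,d\Pi\le\kappa+o(1)$ for every assignment. Average \eqref{eq:typeII} over $\Pi$ and $\cD$, and apply Jensen's inequality:
\begin{equation}\label{eq:final}
\sup_{Y\in\cY:\ \Delta\ge\rho}E(1-\phi)\ \ge\ E\Big[a(\cD)\int e^{-\Lambda}d\Pi\Big]-o(1)\ \ge\ (1-\alpha)e^{-\kappa}-o(1).
\end{equation}
This completes the proof of part (a). \qed

\medskip\noindent\textbf{Part (b).}
The shares are now nonrandom. At least $3J/4-H/\eta\ge J/2$ treatments satisfy both $\pi_j\le4/J$ and \eqref{eq:small}. Give these treatments independent random signs $e_j$, and put $e_j=0$ for the others. Take $\delta^2=A'\rho^2/\nu$. By Lemma~\ref{lem:dual}, the constant $A'\ge1$ can be chosen so that $4\|\Yb\|^2\ge2\rho^2$.

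The projection of $\Yb$ on $\cG$ has expected squared norm $(d/J)\|\Yb\|^2=o(\|\Yb\|^2)$, and $\max_j|\Yb(j)|\lesssim\rho\to0$. So the table belongs to the alternative with probability $1-o(1)$. Given $\cD$, the likelihood ratio of the mixture has second moment under the null law at most
\[
\prod_{j:\,e_j\ne0}\cosh I_j\le\exp\Big(\frac12\sum_{j:\,e_j\ne0}I_j^2\Big)\le\exp(8\delta^4/J)\longrightarrow1.
\]
The total variation distance tends to zero, so $\beta_{\rm fix}(\rho)\le\alpha+o(1)$. The constant test has power $\alpha$. \qed

\medskip\noindent\textbf{Part (c).}
Define
\[
\Xi(\cD)=\int\big\{e^{-\Lambda}-e^{-\kappa}+e^{-\kappa}(\Lambda-\kappa)\big\}\,d\Pi\ \ge0 .
\]
Since $\int\Lambda\,d\Pi\le\kappa+o(1)$, we have $\int e^{-\Lambda}d\Pi\ge e^{-\kappa}+\Xi-o(1)$. If the limit in (a) is attained, the first inequality in \eqref{eq:final} forces $E\{a(\cD)\Xi(\cD)\}\to0$. So there are $\epsilon_N\to0$ with
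\[
P(\Xi\le\epsilon_N)\ge Ea(\cD)-E\{a(\cD)\Xi\}/\epsilon_N\ge1-\alpha-o(1).
\]

Work on this event. The integrand of $\Xi$ is convex in $\Lambda$ and vanishes only at $\kappa$. Outside any neighborhood of $\kappa$ it is thus at least a constant times $|\Lambda-\kappa|$. Hence $\int|\Lambda-\kappa|\,d\Pi=o(1)$. For fixed $x\in(0,1)$, equation \eqref{eq:budget} gives
\begin{align*}
Q(\bar\pi(x\ell))-Q(\bar\pi(\eta\ell))&=x^2+o(1),\\
Q(\bar\pi((1-\eta)\ell))-Q(\bar\pi(x\ell))&=1-x^2+o(1).
\end{align*}
As $0\le Q\le1$, it follows that $Q(\bar\pi(x\ell))\to x^2$.

Now let $0<x'<x<x''<1$, and note that $\bar\pi(x\ell)=R^{-x+o(1)}$. Fewer than $\lfloor R^x\rfloor$ shares exceed $\bar\pi(x'\ell)$, so
\[
Q(\bar\pi(x'\ell))\le\sum_{r\le R^x}\pi_{(r)}\le Q(\bar\pi(x''\ell))+R^x\bar\pi(x''\ell).
\]
The last term tends to zero. Letting $x'$ and $x''$ approach $x$ shows that the middle sum tends to $x^2$. The sum is monotone in $x$ and lies in $[0,1]$, so the convergence is uniform on $[0,1]$. \qed

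\medskip\noindent\textbf{Proof of Corollary~\ref{cor:binary}.}
Tables with entries in $[0,1]$ satisfy the stated variance and range bounds, for which \eqref{eq:Eopt} gives $1/(N-1)$. So Figure~\ref{fig:design} attains the limit.

For the bounds on other designs, take $\nu=1/N$, $\omega_j=1/(2\sqrt N)$ and $\pi_j=N_j/N$, and choose $\delta$ and the $e_j$ as above. In part (b) we may assume $\rho\ge N^{-1/2}$, by monotonicity. Then $\delta_0=\delta/\sqrt N$ satisfies $N^{-1/2}\le\delta_0=o(1)$, and $\delta_0=o(\eta)$ in parts (a) and (c). Replace \eqref{eq:prior} by
\[
Y_i(j)=\one\{\xi_i\le(1+e_j\delta_0)/2\},
\]
with $\xi_1,\dots,\xi_N$ independent and uniform on $[0,1]$. When all $e_j=0$, the sharp null hypothesis holds.

Up to a constant common to all $j$, we have $\Yb(j)=e_j\delta\omega_j\{1+O_P(N^{-1/4})\}$. The error is uniform in $j$ because only two binomial counts are involved. Since $N^{-1/4}=o(\eta)$, we again have $\Delta\ge\rho$ with probability $1-o(1)$.

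Given $\cD$ and the $e_j$, the observed outcomes are independent Bernoulli variables. For $1\le p\le2$, Taylor's theorem gives
\[
E_0(\mathcal L_j^p\mid\cD)=\Big\{\frac{(1+\delta_0)^p+(1-\delta_0)^p}{2}\Big\}^{N_j}\le\exp\Big\{\frac{p(p-1)\delta^2\pi_j}{2(1-\delta_0)}\Big\}.
\]
In parts (a) and (c) this implies \eqref{eq:moment}, which is the only further property of the data used there. In part (b), treatment $j$ contributes to the second moment the factor
\[
\tfrac12\big\{(1+\delta_0^2)^{N_j}+(1-\delta_0^2)^{N_j}\big\}\le\cosh(\delta^2\pi_j)\le\cosh I_j .
\]
The three proofs therefore apply unchanged. \qed

\end{document}
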